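\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\HH}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\Ball}{\mathcal B}
\newcommand{\FL}{\mathcal F_L}
\newcommand{\F}{f^\varepsilon}
\newcommand{\V}{V^\varepsilon}
\newcommand{\rcl}{\rho^{\mathrm{cl}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title[The limits of flexible sampling in data-driven MPC]{Data-driven Model Predictive Control: The Limits of Flexible Sampling for Control-affine Systems}
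\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recent stability guarantees for model predictive control (MPC) with kernel-based surrogates of control-affine systems require data in small clusters whose inputs satisfy a rank condition. In this paper, we determine how far this requirement can be relaxed for noise-free data. First, we assign to every finite set of state-input pairs an effective fill distance, built from nested clusters of at most $2^m$ samples, where $m$ is the number of inputs. We consider classes of Lipschitz plants on a compact convex invariant set that are cost controllable near the origin and whose drift has a linearization with quadratic remainder there. A sequence of experiments eventually suffices to stabilize every such class, from all states satisfying the cost bound of the class, if and only if its effective fill distance tends to zero. Sufficiency is achieved by MPC, and necessity holds for all controllers. Second, let clusters of radius $r$, fill distance $h$ and excitation constant $\Gamma$ be given. For plants in the native space of a Wendland kernel of degree $k\ge1$, one kernel interpolation achieves uniform and proportional errors of order $(h+\Gamma r)^{k+1/2}$ and $(h+\Gamma r)^{k-1/2}$. For $\Gamma$ above a fixed threshold, no method improves these orders in the worst case. Finally, an explicit example shows that $2^m$ cannot be lowered and that ordinary clusters, which are necessary for one input, are not necessary for two or more.
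\end{abstract}

\maketitle

\section{Introduction}

\noindent Model predictive control (MPC) computes its inputs by repeatedly optimizing over the predictions of a model. If the model is learned, closed-loop stability depends on the experiment that produced the data. For linear systems, this dependence is well understood in terms of persistency of excitation~\cite{Willems,Shakouri} and data informativity~\cite{Waarde}. For nonlinear systems, the analysis usually proceeds through a bound on the model error. Practical stability was obtained in this way in~\cite{BGSW}. Schimperna, Worthmann, Schaller, Bold and Magni~\cite{Source} proved asymptotic stability without terminal conditions, assuming cost controllability~\cite{GPSW} and a small error that is \emph{proportional} to state and input. Related results cover parametric mismatch~\cite{Kuntz,Liu}, input-output models~\cite{BSWK}, and error tolerances that are uniform in the horizon~\cite{Mold}.

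To obtain proportional error bounds from data, \cite{Source} builds on the flexible sampling scheme for kernel extended dynamic mode decomposition (kEDMD) of~\cite{BPSW}. The samples are grouped into clusters of radius~$r$ around virtual observation points with fill distance~$h$. The inputs in each cluster have to satisfy a rank condition, quantified by an excitation constant~$\Gamma$. The dynamics are estimated at each center and then interpolated with a Wendland kernel of smoothness degree~$k$. The error bound in~\cite[Theorem~3]{Source} is the sum of a term of order $h^{k+1/2}$ and a term linear in $\Gamma r$. The latter carries the norm of the inverse kernel matrix, so the bound forces $r$ to shrink as centers are added. Schmitz et al.~\cite{Schmitz} study how to choose the inputs to control~$\Gamma$ within this scheme. It is classical that some condition on the inputs is needed, since data generated by a feedback law may not separate drift and control~\cite{GLS}; see~\cite{Wu} for a recent analysis for linear Koopman models. These works leave open which data sets suffice for stabilization, and which accuracy clustered data permit.

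The first contribution of this work answers the former question for noise-free data and Lipschitz control-affine plants with $m$ inputs. We define an \emph{effective fill distance}~$\rho$ from nested clusters of at most $2^m$ samples. For every data set and at every state, it equals the uncertainty left by the data up to factors depending only on~$m$ (Theorem~\ref{thm:nested}). We then consider plants on a compact convex invariant set that are cost controllable near the origin and whose drift has a linearization with quadratic remainder there. The condition $\rho\to0$ is necessary and sufficient for eventually stabilizing each class of such plants with common bounds, from all states satisfying the cost bound (Theorem~\ref{thm:main}). In this sense, MPC needs no more from a sequence of experiments than any other controller. For $m=1$, the condition is equivalent to the presence of clusters as in~\cite{Source}, with individual radii, such that $h$ and all products $\Gamma r$ tend to zero. For $m\ge2$ it is strictly weaker, and the number $2^m$ is optimal (Theorem~\ref{thm:example}).

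The second contribution concerns plants in the native space of the kernel. We show that interpolation with a product kernel has uniform error $O(\rho^{k+1/2})$ and proportional error $O(\rho^{k-1/2})$, where $\rho\le C(h+\Gamma r)$ for clustered data (Theorem~\ref{thm:upper}). The bounds contain no inverse kernel matrix, and no relation between $r$ and $h$ is required. For $\Gamma$ above a fixed threshold and small $h+\Gamma r$, both orders are optimal among all methods in the worst case over clustered data (Theorem~\ref{thm:lower}).

Several tools come from earlier work. The exponential number of points originates in the theory of Lipschitz selections. Shvartsman~\cite{Shv} proved a finiteness principle with $2^{j+1}$ points for maps whose values are affine subspaces of dimension at most~$j$, and Fefferman and Shvartsman~\cite{FS} proved a sharp version for convex sets. Our proof of Theorem~\ref{thm:nested} adapts Shvartsman's induction on the dimension, and Theorem~\ref{thm:example} is a counterpart of the sharpness statements of that theory. In our setting the zero selection always exists, and the additional task is to construct a selection that is large at a prescribed point, in a direction not known in advance. Product kernels for control systems appear, e.g., in~\cite{Cast,Bevanda,Lazar}, so the estimator of Theorem~\ref{thm:upper} is not new. Its analysis follows the approach through functions with scattered zeros~\cite{NWW,Madych}.

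In Section~\ref{sec:form}, we fix the plants, the data and the controller. The effective fill distance is studied in Section~\ref{sec:nested} and linked to stability in Section~\ref{sec:stab}. Section~\ref{sec:kernel} treats kernel surrogates, Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} concludes.

\smallskip
\noindent\textbf{Notation}. We write $\|\cdot\|$ for Euclidean and induced norms, $\|x\|_Q^2=x^\top Qx$, and $[a:b]=\mathbb Z\cap[a,b]$. The closed ball of radius $r$ around $y$ is $\Ball_r(y)$. The orthogonal projection onto a subspace $W$ is $P_W$, and $P_W^\perp=I-P_W$. The least Lipschitz constant of $z$ is $\Lip(z)$. For $p\in\N$, $\|z\|_{C^p}$ is the sum of the suprema of the norms of $z,Dz,\dots,D^pz$. The standard basis of $\R^{m+1}$ is $e_0,\dots,e_m$, and $\R^m$ is identified with $\spn\{e_1,\dots,e_m\}$. We fix a unit vector $b\in\R^n$ and a smooth function $\varphi:\R^n\to[0,1]$ with $\varphi(x)=1$ for $\|x\|\le1/2$ and $\varphi(x)=0$ for $\|x\|\ge1$.

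\section{Problem formulation}\label{sec:form}

\noindent Let $\Omega\subset\R^n$ and $\U\subset\R^m$ be compact convex sets with the origin in their interiors, and fix $\mu\in(0,1]$ with $\Ball_\mu(0)\subseteq\U$. We study plants
\begin{equation}\label{eq:plant}
 x^+=f(x,u)=g_0(x)+G(x)u=H(x)v(u),
\end{equation}
where $H=[g_0\mid G]:\Omega\to\R^{n\times(m+1)}$ and $v(u):=e_0+u$. Let $\bar v:=\max_{u\in\U}\|v(u)\|\ge1$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with fixed positive definite matrices $Q$ and~$R$. For $N\in\N\cup\{\infty\}$, $V_N(x)$ is the infimum of $\sum_{t=0}^{N-1}\ell(x_t,u_t)$ over the trajectories of~\eqref{eq:plant} with $x_0=x$ and inputs in~$\U$.

\begin{assumption}[Plant class $\FL$]\label{ass:plant}
For $L\ge1$, the plant belongs to $\FL$ if the following hold.
\begin{itemize}
\item[(F1)] $f(\Omega\times\U)\subseteq\Omega$, $g_0(0)=0$, and $\Lip(H)\le L$.
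\item[(F2)] The set $S_L(f):=\{x\in\Omega\mid V_\infty(x)\le L\|x\|_Q^2\}$ contains $\Omega\cap\Ball_{1/L}(0)$.
\item[(F3)] There is a matrix $A$ with $\|g_0(x)-Ax\|\le L\|x\|^2$ for all $x\in\Omega$.
\end{itemize}
\end{assumption}

\noindent Every subset of $\Omega$ on which $f$ is cost controllable with bound $L$ in the sense of~\cite[Definition~2]{Source} is contained in $S_L(f)$. Condition (F3) allows finitely many samples to control the drift at all scales near the origin.

A \emph{surrogate} is a continuous map $\F:\Omega\times\U\to\Omega$, and $\V_N$ denotes its value function. \emph{Data-driven MPC} with horizon $N$ computes, at the measured state $x$, any input sequence attaining $\V_N(x)$ and applies its first element to~\eqref{eq:plant}. The relevant measure of accuracy is the proportional bound
\begin{equation}\label{eq:P}\tag{P}
 \|f(x,u)-\F(x,u)\|\le\varepsilon(\|x\|+\|u\|)\qquad\forall\,(x,u)\in\Omega\times\U .
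\end{equation}
Since $\Omega\times\U$ is bounded, \eqref{eq:P} also gives a uniform bound of order~$\varepsilon$.

A \emph{design} is a finite nonempty set $\D\subset\Omega\times\U$ of samples $(x_j,u_j)$. The \emph{data} are the successors $f(x_j,u_j)$. A \emph{learning rule} is any map from data to models. A \emph{controller} is any map that determines the next input from the data and the states observed so far, so it may be adaptive. Both may depend on $\D$ and~$L$.

\begin{definition}[Clusters]\label{def:cluster}
A cluster with center $y\in\Omega$ and radius $r\ge0$ consists of $d$ samples with states in $\Ball_r(y)$ such that $U=[v(u_1)\mid\dots\mid v(u_d)]$ has rank $m+1$. Its excitation constant is $\Gamma:=\sqrt d\,\|U^\dagger\|$. A design is $(h,r,\Gamma)$-clustered if it is a union of clusters with radius $r$ and excitation constants at most $\Gamma$ whose centers include the origin and have fill distance at most $h$ in~$\Omega$.
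\end{definition}

\noindent This is the data requirement of~\cite[Assumption~3]{Source}, quantified by the constant appearing in~\cite[Theorem~3]{Source}. For an arbitrary design, we set
\[
 \rcl(\D):=\sup_{x\in\Omega}\ \inf\big(\|x-y\|+\Gamma r\big),
\]
where the infimum runs over all clusters in $\D$, each with its own $y$, $r$ and $\Gamma$, and $\inf\emptyset=\infty$. An $(h,r,\Gamma)$-clustered design satisfies $\rcl(\D)\le h+\Gamma r$.

\section{Excitation via nested clusters}\label{sec:nested}

\noindent In this section, we describe what a design reveals about a Lipschitz plant. We call $z:\Omega\to\R^{m+1}$ \emph{invisible} to $\D$ if $z(x_j)^\top v(u_j)=0$ for all samples. Two plants produce the same data precisely if the rows of the difference of their matrices $H$ are invisible. The uncertainty left at $x$ is therefore measured by
\[
 E_\D(x):=\sup\{\|z(x)\|\mid z\text{ invisible to }\D,\ \Lip(z)\le1\},\qquad E(\D):=\sup_{x\in\Omega}E_\D(x).
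\]

One sample determines one component of $z$ at one state. The next definition records how such information is combined. A triple $(y,W,a)$ expresses that the components of $z(y)$ in the subspace $W$ are known up to an error of order~$a$.

\begin{definition}[Nested clusters]\label{def:nested}
The nested clusters of order $0$ are the triples $(x_j,\R v(u_j),0)$ with $(x_j,u_j)\in\D$. For $l\in[0:m-1]$, the nested clusters of order $l+1$ are the triples
\begin{equation}\label{eq:merge}
 \Big(y,\ W+\R w,\ \frac{a+a'+\|y-y'\|}{\dist(w,W)}\Big),
\end{equation}
where $(y,W,a)$ has order $l$, $(y',W',a')$ has order at most $l$, and $w\in W'\setminus W$ is a unit vector. We set
\[
 \rho_\D(x):=\inf\{a+\|x-y\|\mid(y,W,a)\text{ has order }m\}
\]
and call $\rho(\D):=\sup_{x\in\Omega}\rho_\D(x)$ the effective fill distance of~$\D$.
\end{definition}

\noindent A nested cluster of order $l$ has $\dim W=l+1$ and is built from at most $2^l$ samples. Our first main result states that the rule~\eqref{eq:merge} captures all information in the design, up to a constant.

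\begin{theorem}\label{thm:nested}
There is a constant $C_m$, depending only on $m$, such that
\begin{equation}\label{eq:twosided}
 C_m^{-1}\rho_\D(x)\le E_\D(x)\le2^{m/2}\rho_\D(x)
\end{equation}
for every design $\D$ and every $x\in\Omega$. Consequently,
\begin{equation}\label{eq:finite}
 E_\D(x)\le\min_{\D'\subseteq\D,\ |\D'|\le2^m}E_{\D'}(x)\le2^{m/2}C_mE_\D(x).
\end{equation}
\end{theorem}

\noindent\textbf{Proof}.
We begin with the upper bound. Let $z$ be invisible with $\Lip(z)\le1$. We show by induction that $\|P_Wz(y)\|\le2^{l/2}a$ for each nested cluster $(y,W,a)$ of order~$l$. For $l=0$, this is invisibility. In the situation of~\eqref{eq:merge}, the induction hypothesis gives
\[
 |(P_W^\perp w)^\top z(y)|\le|w^\top z(y')|+\|y-y'\|+\|P_Wz(y)\|\le2^{l/2}(a+a'+\|y-y'\|).
\]
Let $a^+\ge a$ be the last entry of~\eqref{eq:merge}. Since $\|P_W^\perp w\|=\dist(w,W)$, the component of $z(y)$ along $P_W^\perp w$ has modulus at most $2^{l/2}a^+$. Hence $\|P_{W+\R w}z(y)\|\le2^{(l+1)/2}a^+$. At order $m$ we have $W=\R^{m+1}$, and so $\|z(x)\|\le2^{m/2}a+\|x-y\|$.

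For the lower bound, fix $x$. For a nested cluster $c=(y,W,a)$, write $s(c):=a+\|x-y\|$, and let $\rho_l$ be the infimum of $s(c)$ over the nested clusters of order~$l$. The function $\max\{\rho_0-\|\cdot-x\|,0\}\,e_0$ is invisible, so $\rho_0\le E_\D(x)$. We will prove
\begin{equation}\label{eq:recursion}
 \rho_{l+1}\le\bar K\big(E_\D(x)+\rho_l\big),\qquad\bar K:=(3\sqrt{m+1})^m,
\end{equation}
for $l\in[0:m-1]$. This yields~\eqref{eq:twosided} with $C_m=(2\bar K)^m$.

\textbf{Step 1: Choice of a direction}. We may assume $\rho_l<\infty$. Fix a nested cluster $c_*=(y_*,W_*,a_*)$ of order $l$ and put $s_*:=s(c_*)$. Fix also a unit vector $e\perp W_*$ and a finite number $M\in[0,\rho_{l+1}]$. Let $c=(y,W,a)$ have order at most $l$, and let $w\in W\setminus W_*$ be a unit vector. Applying~\eqref{eq:merge} to $c_*$, $c$ and $w$ shows
\[
 M\le\frac{s_*+s(c)}{\dist(w,W_*)}+s_*\le\frac{2s_*+s(c)}{\dist(w,W_*)}.
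\]
As $|w^\top e|\le\dist(w,W_*)$ for every $w$, we obtain
\begin{equation}\label{eq:direction}
 M\|P_We\|\le2s_*+s(c)\qquad\text{for all $c$ of order at most $l$.}
\end{equation}

\textbf{Step 2: The inductive claim}. For $i=l+1,l,\dots,0$, we construct $z^i:\Omega\to\R^{m+1}$ such that, with $K_i:=(3\sqrt{m+1})^{l+1-i}$,
\begin{equation}\label{eq:claim}
 \Lip(z^i)\le K_i,\qquad\|z^i(x)-Me\|\le K_is_*,\qquad\|P_Wz^i(y)\|\le K_ia
\end{equation}
for all nested clusters $(y,W,a)$ of order~$i$. Since $M\le\rho_{l+1}$, we can start with $z^{l+1}:=\max\{M-\|\cdot-x\|,0\}\,e$. Now let $i\le l$, and suppose that $z:=z^{i+1}$ satisfies~\eqref{eq:claim} with $K:=K_{i+1}\ge1$.

\textbf{Step 3: Projection}. For $c=(y,W,a)$ of order $i$, set $p_c:=P_W^\perp z(y)$. Let $c'=(y',W',a')$ also have order $i$, and put $\Delta:=a+a'+\|y-y'\|$. The last condition in~\eqref{eq:claim}, applied to the merged clusters~\eqref{eq:merge}, gives
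\begin{equation}\label{eq:merged}
 \dist(w,W)\,\|P_{W+\R w}z(y)\|\le K\Delta\qquad\text{for all unit vectors }w\in W'.
\end{equation}
For $w\in W$, this inequality is trivial. It also holds with $c$ and $c'$ interchanged. We decompose
\[
 p_c-p_{c'}=P_W^\perp P_{W'}z(y)+P_W^\perp P_{W'}^\perp\big(z(y)-z(y')\big)-P_WP_{W'}^\perp z(y').
\]
Write $P_{W'}z(y)=(w^\top z(y))w$ with a unit vector $w\in W'$. Then the first term has norm $|w^\top z(y)|\dist(w,W)\le K\Delta$ by~\eqref{eq:merged}. The second has norm at most $K\|y-y'\|$. The norm of the third is the maximum of $|(P_{W'}^\perp w)^\top z(y')|$ over the unit vectors $w\in W$. Here $P_{W'}^\perp w$ lies in $W'+\R w$ and has length $\dist(w,W')$, so the interchanged form of~\eqref{eq:merged} bounds this term by $K\Delta$. Thus
\begin{equation}\label{eq:compatible}
 \|p_c-p_{c'}\|\le3K(a+a'+\|y-y'\|).
\end{equation}
Moreover, \eqref{eq:direction} and~\eqref{eq:claim} imply
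\[
 \|p_c-Me\|\le\|z(y)-Me\|+M\|P_We\|\le3K(a+s_*+\|y-x\|).
\]
Hence~\eqref{eq:compatible} remains true if we add to the nested clusters of order $i$ one further index $c$ with location $y_c=x$, tolerance $a_c=s_*$ and value $p_c=Me$.

\textbf{Step 4: Extension}. Following McShane~\cite{McShane}, define the components of $z^i$ by
\[
 e_j^\top z^i(\xi):=\inf_c\big(e_j^\top p_c+3K(a_c+\|\xi-y_c\|)\big),\qquad j\in[0:m],
\]
where $c$ runs over the enlarged index set. By~\eqref{eq:compatible}, the infimum is finite and $|e_j^\top(z^i(y_c)-p_c)|\le3Ka_c$ for every~$c$. Each component is $3K$-Lipschitz. Since $P_Wp_c=0$ for the nested clusters and $K_i=3\sqrt{m+1}\,K$, this proves~\eqref{eq:claim} for~$i$.

The final function $z^0$ is invisible and $\bar K$-Lipschitz. Therefore
\[
 M-\bar Ks_*\le\|z^0(x)\|\le\bar KE_\D(x).
\]
Taking the supremum over $M$ and the infimum over $c_*$ gives~\eqref{eq:recursion}. Finally, \eqref{eq:finite} follows by applying the upper bound to the samples from which a nested cluster of order $m$ is built.
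\hfill$\square$

\smallskip
Next, we compare nested clusters with those of Definition~\ref{def:cluster}.

\begin{corollary}\label{cor:cluster}
Every design satisfies $\rho(\D)\le C_m\bar v\,\rcl(\D)$. If $m=1$, then also $\rcl(\D)\le2\bar v\,\rho(\D)$.
\end{corollary}

\noindent\textbf{Proof}.
Let $z$ be invisible to a cluster with center $y$, radius $r$ and matrix $U$. Each of the $d$ entries of $U^\top z(y)$ has modulus at most $\bar vr\Lip(z)$. Hence
\begin{equation}\label{eq:onecluster}
 \|z(y)\|\le\bar v\,\Gamma r\Lip(z).
\end{equation}
This gives $E(\D)\le\bar v\rcl(\D)$, and Theorem~\ref{thm:nested} yields the first claim.

For $m=1$, a nested cluster of order one comes from two samples $(y,u)$ and $(y',u')$ with $u\ne u'$, and
\[
 a=\|v(u)\|\,\|v(u')\|\,\frac{\|y-y'\|}{|u-u'|}.
\]
These samples form a cluster with center $y$, radius $r=\|y-y'\|$ and $\Gamma=\sqrt2\,\|U\|/|\det U|\le2\bar v/|u-u'|$. Thus $\Gamma r\le2\bar va$.
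\hfill$\square$

\section{Asymptotic stability of MPC: sufficiency and necessity}\label{sec:stab}

\noindent In this section, we characterize the sequences of designs that permit stabilization. We first need a version of~\cite[Theorem~1]{Source} that is uniform over $\FL$ and covers all of $S_L(f)$. Its proof combines the sublevel-set argument of~\cite{Boccia} with the truncation idea of~\cite{Mold}.

\begin{proposition}\label{prop:stab}
For each $L\ge1$, there are $\varepsilon_0>0$ and $N_0\in\N$ with the following property. Let $f$ satisfy (F1) and (F2), and let the surrogate satisfy~\eqref{eq:P} with $\varepsilon\le\varepsilon_0$. Then data-driven MPC with any horizon $N\ge N_0$ renders the origin exponentially stable, and the domain of attraction contains $S_L(f)$.
\end{proposition}

\noindent\textbf{Proof}.
All constants depend only on $L,\Omega,\U,Q,R$ and the indicated arguments, and $\varepsilon\le1$. Consider sequences $(x_t)$ and $(y_t)$ with the same inputs and $x_0=y_0=x$, where each step of each sequence is made with $f$ or with~$\F$. Then
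\[
 \|y_{t+1}-x_{t+1}\|\le(L\bar v+1)\|y_t-x_t\|+2\varepsilon(\|x_t\|+\|u_t\|).
\]
If $\sum_{t<T}\ell(x_t,u_t)+\|x_T\|_Q^2\le B\|x\|_Q^2$, it follows that
\begin{equation}\label{eq:perturb}
 \big|\|y_t\|_Q^2-\|x_t\|_Q^2\big|\le C(T,B)\,\varepsilon\|x\|_Q^2,\qquad t\in[0:T].
\end{equation}
Let $M:=\max_{x\in\Omega}\|x\|_Q^2$. By (F2), we can fix $q\in(0,1/2]$, independent of $f$, such that every $y\in\Omega$ with $\|y\|_Q^2\le qM$ lies in $S_L(f)$.

First, let $x\in S_L(f)$ and take a plant trajectory of total cost at most $2L\|x\|_Q^2$. At some time $t\in[1:\lceil4L/q\rceil]$, it satisfies $\|x_t\|_Q^2\le q\|x\|_Q^2/2$. For small $\varepsilon$, \eqref{eq:perturb} shows that the same inputs steer the surrogate to a state $y_t$ with $\|y_t\|_Q^2\le q\|x\|_Q^2$ at cost at most $3L\|x\|_Q^2$. Since $y_t\in S_L(f)$, we may iterate and obtain
\begin{equation}\label{eq:cc}
 \V_\infty(x)\le\gamma\|x\|_Q^2\qquad\forall\,x\in S_L(f),\qquad\gamma:=6L.
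\end{equation}
Put $B:=\gamma/q$. For any horizon $J$ and any $x\in\Omega$, the inequality $\V_J(x)\le\gamma M$ implies $\V_J(x)\le B\|x\|_Q^2$. This follows from~\eqref{eq:cc} if $\|x\|_Q^2\le qM$ and is immediate otherwise.

Next, let $q':=\min\{q,1/(4\gamma)\}$, fix $T\ge2$ with $B(1-1/B)^T\le q'/2$, and let $N\ge N_0:=T+1$. Suppose that $\V_N(x)\le\gamma M$, and let $(x_t,u_t)$ be an optimal prediction. Its tail costs $J_t=\V_{N-t}(x_t)$ are at most $\gamma M$, so
\[
 J_{t+1}\le J_t-\|x_t\|_Q^2\le(1-1/B)J_t .
\]
Thus $\|x_T\|_Q^2\le J_T\le q'\|x\|_Q^2/2$. Let $y_1:=f(x,u_0)$ be the true successor and $y_{t+1}:=\F(y_t,u_t)$ for $t\ge1$. For small $\varepsilon$, \eqref{eq:perturb} gives $\|y_T\|_Q^2\le q'\|x\|_Q^2$, so $y_T\in S_L(f)$. It also shows that the costs of the two sequences on $[1:T-1]$ differ by at most $\|x\|_Q^2/4$. Using~\eqref{eq:cc}, we get
\[
 \V_N(y_1)\le\sum_{t=1}^{T-1}\ell(y_t,u_t)+\gamma\|y_T\|_Q^2\le\V_N(x)-\tfrac12\|x\|_Q^2\le\Big(1-\frac1{2B}\Big)\V_N(x).
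\]
The set $\{\V_N\le\gamma M\}$ is therefore invariant. It contains $S_L(f)$, and on it $\|x\|_Q^2\le\V_N(x)\le B\|x\|_Q^2$. This proves the claim.
\hfill$\square$

\smallskip
We can now state the second main result.

\begin{theorem}\label{thm:main}
For a sequence of designs $(\D_\nu)_{\nu\in\N}$, the following are equivalent.
\begin{itemize}
\item[(a)] $\rho(\D_\nu)\to0$.
\item[(b)] For every $L\ge1$, there are numbers $\varepsilon_\nu\to0$ and learning rules whose surrogates satisfy~\eqref{eq:P} with $\varepsilon=\varepsilon_\nu$ for all large $\nu$ and all $f\in\FL$.
\item[(c)] For every $L\ge1$, there are $\nu_0$, $N_0$ and learning rules such that, for all $\nu\ge\nu_0$, $N\ge N_0$ and $f\in\FL$, data-driven MPC renders the origin exponentially stable with $S_L(f)$ in the domain of attraction.
\item[(d)] For every $L\ge1$ and all large $\nu$, there is a controller using the data from $\D_\nu$ under which the state converges to the origin for every $f\in\FL$ and every initial state in $S_L(f)$.
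\end{itemize}
For $m=1$, these statements are also equivalent to $\rcl(\D_\nu)\to0$.
\end{theorem}

\noindent\textbf{Proof}.
Assume (a). By Theorem~\ref{thm:nested}, $E:=E(\D_\nu)$ tends to zero. As the surrogate, select any control-affine model $\tilde H=[\tilde g_0\mid\tilde G]$ that satisfies (F1) and (F3) and reproduces the data. The plant is one such model. For each unit vector $w\in\R^n$, the function $(H-\tilde H)^\top w$ is invisible and $2L$-Lipschitz. Hence $\|H(x)-\tilde H(x)\|\le2LE$ on~$\Omega$.

By (F3), the drift error $g:=g_0-\tilde g_0$ satisfies $\|g(x)-A'x\|\le2L\|x\|^2$ for some matrix~$A'$. For large $\nu$, the ball $\Ball_{\sqrt E}(0)$ lies in $\Omega$, and evaluation on its boundary gives $\|A'\|\le4L\sqrt E$. Thus $\|g(x)\|\le6L\sqrt E\|x\|$ in this ball. Outside of it, $\|g(x)\|\le2LE\le2L\sqrt E\|x\|$. Altogether, the model error is at most $6L\sqrt E\|x\|+2LE\|u\|$, which proves~(b).

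Proposition~\ref{prop:stab} shows that (b) implies (c), and (c) clearly implies (d). The claim for $m=1$ follows from Corollary~\ref{cor:cluster}. It remains to show that (d) fails if (a) does.

If (a) fails, Theorem~\ref{thm:nested} provides $\delta>0$ with $\Ball_\delta(0)\subseteq\Omega$ such that $E(\D_\nu)>\delta$ for infinitely many~$\nu$. Fix such a $\nu$. No constant below depends on it.

\textbf{Step 1: A localized invisible function}. There is an invisible $1$-Lipschitz function of norm at least $\delta$ at some point. Moving this point by at most $\delta/2$, we find $x_*\in\Omega$ with $\|x_*\|\ge\delta/4$ where the norm is at least $\delta/2$. We normalize and multiply by $\max\{1-8\|\cdot-x_*\|/\delta,0\}$. The result is an invisible function $z$ with
\begin{equation}\label{eq:local}
 \|z(x_*)\|=1,\qquad\|z\|\le2,\qquad\Lip(z)\le C,\qquad z=0\text{ on }\Ball_{\delta/8}(0).
\end{equation}
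We may assume that the vector of the last $m$ components of $z(x_*)$ has norm at least $1/(4\bar v)$. Indeed, otherwise $|z(x_*)^\top v(u)|\ge1/2$ on $\U$, so every sample state has distance at least $1/(2C\bar v)$ from~$x_*$. We then replace $z$ by $\max\{1-\|\cdot-x_*\|/\delta',0\}\,e_1$ with $\delta':=\min\{\delta/8,1/(2C\bar v)\}$. This function is invisible and satisfies~\eqref{eq:local} with a larger constant.

Set $t(x,u):=z(x)^\top v(u)$. The set $t(x_*,\U)$ is an interval in $[-\bar v,\bar v]$ of length at least $c_1:=\mu/(2\bar v)$. After changing the sign of $z$ if necessary, it contains numbers $t_1\ge c_1/4$ and $t_2=t_1+c_1/4$. Since $t_2-t_1\le|t-t_1|+|t-t_2|$, we have
\begin{equation}\label{eq:miss}
 \max_{i=1,2}|1-t/t_i|\ge c_2:=c_1/(8\bar v)\qquad\forall\,t\in\R .
\end{equation}

\textbf{Step 2: Two plants}. Let $\beta:=\delta/(8+8/c_2)$. Take a Lipschitz function $\chi:\R^n\to[0,1]$ that vanishes on $\Ball_{c_2\beta/2}(0)$ and equals one for $\|x\|\ge c_2\beta$. Define
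\[
 f_i(x,u):=\beta\big(\chi(x)-t(x,u)/t_i\big)\,b,\qquad i=1,2 .
\]
Both plants are control affine and take values in $\Ball_{\delta/8}(0)$, because $|t(x,u)|/t_i\le1/c_2$. They vanish for $x\in\Ball_{c_2\beta/2}(0)$, and their Lipschitz constants are bounded independently of~$\nu$. An input with $t(x_*,u)=t_i$ steers $f_i$ from $x_*$ to the origin in one step. Hence $f_i\in\FL$ and $x_*\in S_L(f_i)$ for some $L$ independent of~$\nu$.

Since $z$ is invisible, the two plants produce the same data. Started at $x_*$, any controller therefore applies the same first input to both. By~\eqref{eq:miss}, one of the two successor states lies in the shell $c_2\beta\le\|x\|\le\delta/8$. On this shell, $f_i(x,u)=\beta b$ for all $u$, and $\beta b$ belongs to the shell. The state of that plant thus equals $\beta b\ne0$ from time two on, and (d) fails.
\hfill$\square$

\smallskip
The surrogates used in the proof of (b) are uniformly Lipschitz, so they meet Assumptions~1 and~2 of~\cite{Source}. The necessity statement concerns attraction of the whole set $S_L(f)$. It makes no claim about the data needed for merely local stabilization.

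\section{Data-driven models via product kernels}\label{sec:kernel}

\noindent We now turn to smoother plants and an explicit surrogate. Let $\mathsf k$ be the Wendland kernel on $\R^n$ with smoothness degree $k\ge1$, and set $\tau:=k+1/2$. Its native space $\HH$ on $\Omega$ is the Sobolev space $H^{\tau+n/2}(\operatorname{int}\Omega)$ with an equivalent norm~\cite[Chapter~10]{Wend}. It therefore embeds continuously into the H\"older space $C^\tau(\Omega)$. For a plant~\eqref{eq:plant} whose matrix has entries in $\HH$, we write $\|f\|_\HH^2:=\sum_{i,j}\|H_{ij}\|_\HH^2$. In this section, $C$ and $c$ denote positive constants depending only on $k$, $\Omega$ and~$\U$.

As in~\cite{Source}, we encode the equilibrium in the model. Here this amounts to adding the sample $(0,0)$ with successor $0$ to the design. Let $f^\D$ be the control-affine model of least norm that reproduces the enlarged data. Explicitly,
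\begin{equation}\label{eq:kernel}
 f^\D(x,u)=\sum\nolimits_j\alpha_j\,\mathsf k(x,x_j)\,(1+u^\top u_j),
\end{equation}
where the vectors $\alpha_j\in\R^n$ are any solution of the linear system $f^\D(x_i,u_i)=f(x_i,u_i)$. The system is solvable because $f^\D$ is the orthogonal projection of $f$ onto the functions of the form~\eqref{eq:kernel}.

\begin{theorem}[Approximation error]\label{thm:upper}
Let $\|f\|_\HH<\infty$ and $f(0,0)=0$. For every design with $\rho:=\rho(\D)<\infty$ and all $(x,u)\in\Omega\times\U$,
\begin{align}
 \|f(x,u)-f^\D(x,u)\|&\le C\|f\|_\HH\,\rho^{k+1/2},\label{eq:uniform}\\
 \|f(x,u)-f^\D(x,u)\|&\le C\|f\|_\HH\big(\rho^{k-1/2}\|x\|+\rho^{k+1/2}\|u\|\big),\label{eq:proportional}
\end{align}
and $\Lip(f^\D(\cdot,u))\le C\|f\|_\HH$. If $\D$ is $(h,r,\Gamma)$-clustered, then $\rho$ may be replaced by $h+\Gamma r$.
\end{theorem}

\noindent\textbf{Proof}.
As $f^\D$ is an orthogonal projection of $f$, both $f^\D$ and $f-f^\D$ have norm at most $\|f\|_\HH$. Since $\tau>1$ and $\Omega$ is convex, the Lipschitz bound follows. Let $z^\top$ be a row of the matrix of $f-f^\D$. Then $z$ is invisible, $e_0^\top z(0)=0$, and $\|z\|_{C^\tau}\le C\|f\|_\HH$. We use Theorem~\ref{thm:nested} and the interpolation inequality for H\"older norms on compact convex sets~\cite[Theorem~A.5]{Horm}. They give, respectively,
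\[
 \|z\|_\infty\le2^{m/2}\rho\Lip(z),\qquad\Lip(z)\le C\|z\|_\infty^{1-1/\tau}\|z\|_{C^\tau}^{1/\tau}.
\]
Combining the two, we obtain $\|z\|_\infty\le C\rho^\tau\|f\|_\HH$ and $\Lip(z)\le C\rho^{\tau-1}\|f\|_\HH$. The first estimate proves~\eqref{eq:uniform}. Inequality~\eqref{eq:proportional} follows from
\[
 |z(x)^\top v(u)|\le\Lip(z)\|x\|+\|z\|_\infty\|u\|.
\]
The last claim is a consequence of Corollary~\ref{cor:cluster}.
\hfill$\square$

\smallskip
If $f$ also satisfies (F1) and (F2), composing $f^\D$ with the metric projection onto $\Omega$ does not increase the error. By Proposition~\ref{prop:stab}, MPC with this surrogate and a long horizon is then exponentially stabilizing once $h+\Gamma r$ is small enough. For bounded $\Gamma$, clusters with a radius comparable to $h$ already give the order $h^{k+1/2}$ of the first term in~\cite[Theorem~3]{Source}.

The next theorem shows that the dependence on $h$, $r$ and $\Gamma$ cannot be improved.

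\begin{theorem}[Lower bound]\label{thm:lower}
There are $\Gamma_0,c>0$, depending only on $k$, $\Omega$ and $\U$, with the following property. Let $h>0$, $r\ge0$ and $\Gamma\ge\Gamma_0$ satisfy $h+\Gamma r\le c$. Then there are an $(h,r,\Gamma)$-clustered design and a state $\hat x\in\Omega\setminus\{0\}$ such that, for every learning rule, some plant with $\|f\|_\HH\le1$ and $f(0,0)=0$ is assigned a model $\hat f$ with
\[
 \|f(\hat x,0)-\hat f(\hat x,0)\|\ge c\,(h+\Gamma r)^{k+1/2}\ge c\,(h+\Gamma r)^{k-1/2}\|\hat x\| .
\]
\end{theorem}

\noindent\textbf{Proof}.
As centers, take a maximal subset of $\Omega$ that contains the origin and has pairwise distances at least $h/2$. The \emph{standard cluster} at a center $y$ consists of the samples $(y,0),(y,\mu e_1),\dots,(y,\mu e_m)$. Let $\Gamma_0$ be at least its excitation constant. Taking $c$ small ensures that all states used below lie in~$\Omega$.

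If $h\ge\Gamma r$, we use standard clusters everywhere and set
\[
 \lambda:=h,\qquad\hat x:=\lambda b/4,\qquad z(x):=\varphi\big(8(x-\hat x)/\lambda\big)\,e_0 .
\]
This function vanishes at all centers and is therefore invisible.

If $h<\Gamma r$, we let the last input follow a feedback law near the origin. For $\lambda\ge r$, put $\kappa(x):=\mu\,b^\top x/(4\lambda)$. At each center with $\|y\|\le2\lambda$, we use the $m+1$ samples
\[
 \big(y,\kappa(y)e_m\big),\qquad\big(y+rb,\kappa(y+rb)e_m\big),\qquad\big(y,\kappa(y)e_m+\tfrac\mu2e_l\big),\quad l\in[1:m-1].
\]
Their inputs have norm at most $\mu$. Subtracting the first column of $U$ from the others leaves $\frac{\mu r}{4\lambda}e_m$ and $\frac\mu2e_l$. Hence the excitation constant is at most $C_1\lambda/r$, where $C_1\ge1$ depends only on $m$ and~$\mu$. We require $\Gamma_0\ge C_1$ and choose $\lambda:=\Gamma r/C_1\ge r$. At all other centers we use standard clusters. Then
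\[
 z(x):=\varphi(x/\lambda)\big(e_m-\kappa(x)e_0\big)
\]
is invisible, and we set $\hat x:=\lambda b/2$.

In both cases, $\lambda$ is comparable to $h+\Gamma r$ and $\|\hat x\|\le h+\Gamma r$. Further, $e_0^\top z(0)=0$ and $|e_0^\top z(\hat x)|\ge\mu/8$. Finally, $z=Z(\cdot/\lambda)$ for a fixed smooth compactly supported function $Z$, so its Sobolev norm of order $\tau+n/2$ is at most $C\lambda^{-\tau}$. For a suitable constant $c'>0$, the plants
\[
 f_\pm(x,u):=\pm c'\lambda^\tau\big(z(x)^\top v(u)\big)\,b
\]
therefore have norm at most one. They produce the same data and differ at $(\hat x,0)$ by at least $c'\mu\lambda^\tau/4$. Any model misses one of them by at least half this amount.
\hfill$\square$

\begin{remark}
The first step of the scheme in~\cite{Source} treats all samples of a cluster as if they were taken at its center. Any method that does so has a worst-case error of order at least $\Gamma r$, even for linear plants. Take the inputs $0,\mu e_1,\dots,\mu e_{m-1},\theta e_m$ with $0<\theta\le\mu$, so that $\Gamma$ is comparable to $1/\theta$, and centers with $\Ball_r(y)\subseteq\Omega$. Write $u_m$ for the last component of $u$. The plant $(b^\top x+ru_m/\theta)b$ sampled at $y$ and the plant $(b^\top x)b$ sampled at $y+(ru_m/\theta)b$ have the same successors. At $u=\mu e_m$, the two plants differ by $\mu r/\theta$. Thus the improvement from $\Gamma r$ to $(\Gamma r)^{k+1/2}$ requires using the sample states.
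\end{remark}

\section{An example with factorial inputs}\label{sec:example}

\noindent At a single state, $m+1$ samples determine a control-affine plant. This suggests that $m+1$ could replace $2^m$ in~\eqref{eq:finite}. The following example rules this out for $m\ge2$. Its inputs form a full two-level factorial design with rapidly decreasing amplitudes.

\begin{theorem}\label{thm:example}
Let $p\ge1$ be an integer and $\delta\in(0,1/2)$. There is a design $\D$, consisting of disjoint groups of $2^m$ samples, with the following properties.
\begin{itemize}
\item[(i)] $\rho(\D)\le\delta$.
\item[(ii)] If $\D'\subset\D$ omits at least one sample of each group, then some smooth function $z$ with $\|z-e_m\|_{C^p}\le\delta$ is invisible to~$\D'$.
\item[(iii)] If $m\ge2$, every cluster in $\D$ satisfies $\Gamma r\ge\big(2(m+1)\bar v\delta\big)^{-1}$.
\end{itemize}
\end{theorem}

\noindent By (ii), every subset $\D'$ of fewer than $2^m$ samples has $E_{\D'}(x)\ge1/(2\delta)$ on $\Omega$, whereas $E(\D)\le2^{m/2}\delta$. Hence~\eqref{eq:finite} fails with $2^m-1$ in place of $2^m$, whatever the constant. For $m\ge2$, letting $\delta\to0$ gives designs to which Theorem~\ref{thm:main}(c) applies and for which the bounds of Theorem~\ref{thm:upper} vanish, although $\rcl\to\infty$.

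\smallskip
\noindent\textbf{Proof}.
Choose a finite set $Y\subset\operatorname{int}\Omega$ with fill distance at most $\delta/(2C_m)$. Let $\theta\in(0,\mu/3]$ be so small that the balls $\Ball_{\theta^2}(y)$, $y\in Y$, are disjoint and contained in~$\Omega$. Set $\theta_{m+1}:=\theta$ and $\theta_l:=\theta_{l+1}^{2p+1}$ for $l=m,\dots,1$. Then
\begin{equation}\label{eq:scales}
 3\theta_l\le\theta_{l+1}^2,\qquad\sum\nolimits_{i\le l}\theta_i^2\le2\theta_l^2\le\tfrac12\theta_{l+1}^2 .
\end{equation}
The group at $y\in Y$ consists of the samples
\[
 x_\omega:=y+\sum_{i=1}^m\omega_i\theta_i^2\,b,\qquad
 u_\omega:=\sum_{l=1}^m\Big(\prod_{i=1}^l\omega_i\theta_i\Big)e_l,\qquad\omega\in\{-1,1\}^m .
\]
They lie in $\Ball_{\theta^2}(y)\times\U$. Define
\[
 y_\omega^l:=y+\sum_{i=l+1}^m\omega_i\theta_i^2\,b,\qquad
 v_\omega^m:=e_m,\qquad v_\omega^{l-1}:=e_{l-1}+\omega_l\theta_lv_\omega^l .
\]
Both $y_\omega^l$ and $v_\omega^l$ depend only on $\omega_{l+1},\dots,\omega_m$. We have $y_\omega^0=x_\omega$, $v_\omega^0=v(u_\omega)$, $\|v_\omega^l\|\le2$, and $v_\omega^l\in\spn\{e_l,\dots,e_m\}$.

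To prove (i), let $z$ be invisible with $\Lip(z)\le1$, and put $\alpha_l:=\max_\omega|z(y_\omega^l)^\top v_\omega^l|$. Then $\alpha_0=0$. The two choices of $\omega_l$ give
\[
 \big|z(y_\omega^l)^\top(e_{l-1}\pm\theta_lv_\omega^l)\big|\le\alpha_{l-1}+2\theta_l^2 .
\]
Taking the sum and the difference and using~\eqref{eq:scales}, we find by induction
\[
 |e_{l-1}^\top z(y_\omega^l)|\le3\theta_l^2,\qquad\alpha_l\le3\theta_l,\qquad l\in[1:m].
\]
Since $\|y_\omega^l-y\|\le2\theta_m^2$ and $\alpha_m=|e_m^\top z(y)|$, every component of $z(y)$ has modulus at most~$3\theta_m$. For small $\theta$, this gives $E(\D)\le\delta/C_m$, and (i) follows from Theorem~\ref{thm:nested}.

To prove (ii), suppose that the sample with index $\sigma$ is omitted from the group at~$y$. The other indices split into the blocks
\[
 I_l:=\{\omega\mid\omega_l=-\sigma_l\text{ and }\omega_i=\sigma_i\text{ for }i>l\},\qquad l\in[1:m].
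\]
For $\omega\in I_l$, the vector $v(u_\omega)$ lies in the span of $e_0,\dots,e_{l-2}$ and $e_{l-1}-\sigma_l\theta_lv_\sigma^l$. Define
\[
 \xi^{m+1}:=e_m,\qquad\xi^l:=\xi^{l+1}+\sigma_l\theta_l\big((v_\sigma^l)^\top\xi^{l+1}\big)e_{l-1}.
\]
Then $\xi^l\in\spn\{e_{l-1},\dots,e_m\}$, and $\xi^l$ is orthogonal to $e_{l-1}-\sigma_l\theta_lv_\sigma^l$. Hence $\xi^l\perp v(u_\omega)$ for all $\omega\in I_l$. Moreover, $\|\xi^l-\xi^{l+1}\|\le2^{m+1}\theta_l$. We join these vectors by
\[
 z_y(x):=\sum_{l=1}^m\varphi\Big(\frac{x-y_\sigma^l}{\theta_{l+1}^2}\Big)(\xi^l-\xi^{l+1}).
\]
Let $\omega\in I_i$. If $i\le l$, then $\|x_\omega-y_\sigma^l\|\le\theta_{l+1}^2/2$ by~\eqref{eq:scales}, so the $l$-th cutoff equals one at~$x_\omega$. If $i>l$, then
\[
 \|x_\omega-y_\sigma^l\|\ge2\theta_i^2-2\sum\nolimits_{j<i}\theta_j^2\ge\theta_i^2\ge\theta_{l+1}^2,
\]
so this cutoff vanishes at $x_\omega$. Therefore $e_m+z_y(x_\omega)=\xi^i$. Each $z_y$ is supported in $\Ball_{\theta^2}(y)$, and these balls are disjoint. Thus $z:=e_m+\sum_{y\in Y}z_y$ is invisible to~$\D'$. With $C$ depending only on $\varphi$, $m$ and $p$, we have
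\[
 \|z-e_m\|_{C^p}\le C\max_l\theta_l\theta_{l+1}^{-2p}=C\theta,
\]
which is at most $\delta$ for small~$\theta$.

To prove (iii), consider a cluster of $d$ samples with matrix $U$, radius $r$ and excitation constant~$\Gamma$. Let $U_0$ consist of $m+1$ columns of $U$ with maximal absolute determinant. By Cramer's rule, $U=U_0T$ with $|T_{ij}|\le1$. Hence
\[
 \|U_0^{-1}\|=\|TU^\dagger\|\le\sqrt{(m+1)d}\,\|U^\dagger\|,
\]
and the selected samples form a cluster with excitation constant at most $(m+1)\Gamma$. Since $m+1<2^m$, (ii) provides a function invisible to this cluster with $\|z\|\ge1/2$ everywhere and $\Lip(z)\le\delta$. Inequality~\eqref{eq:onecluster} now gives $1/2\le\bar v(m+1)\Gamma r\delta$.
\hfill$\square$

\section{Conclusions and outlook}\label{sec:concl}

\noindent For the Lipschitz classes of Assumption~\ref{ass:plant} and noise-free data, we have shown that the effective fill distance decides whether a sequence of experiments permits stabilization from the sets $S_L(f)$, by MPC or by any other controller. With individual radii and vanishing $h$ and $\Gamma r$, the cluster condition of~\cite{Source} is the exact requirement for one input. For several inputs, nested clusters of up to $2^m$ samples take its place. On balls of the Wendland native space, and for $\Gamma\ge\Gamma_0$, the best worst-case errors from clustered data are of order $(h+\Gamma r)^{k+1/2}$ uniformly and $(h+\Gamma r)^{k-1/2}$ proportionally.

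Two questions remain open. For smoother plants, our lower bound holds in the worst case over designs, and we have not characterized the individual designs that permit stabilization. Further, the example of Section~\ref{sec:example} relies on very small input amplitudes and exact measurements. It would be of interest to determine how much nesting remains useful at a given noise level.

\end{document}
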